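# Blind Deconvolution on Graphs with a Random Filter: One Observation Locates Every Spectrally Rich Input

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown polynomial graph filter with $L$ coefficients acts on an unknown input with $S$ non-zero entries, and one output is observed. We study this problem on the actual graph and for a deterministic input. Only the filter is random. Let $m$ be the Krylov dimension of the input, which for a diagonalizable shift is the number of distinct graph frequencies it contains. If $S+L\le m$, then for almost every filter, every explanation of the output by an invertible filter of length $L$ and at most $S$ sources has exactly the true support. This holds for every graph-shift operator, and in general the bound cannot be improved by one. For undirected graphs we prove a robust version. Suppose that a Krylov matrix of the input keeps $L$ singular values bounded below when any $S$ rows are deleted, and that only well-conditioned filters are searched. Then, with high probability, nearly all of the source energy is located at a noise level that depends neither on the size of the graph nor on $S$. This level is not explicit. Finally, among inputs with $S+L\le m$, we characterize those for which almost every filter and the source amplitudes are also determined, up to scale, among complex solutions.**

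Keywords: graph deconvolution, source localization, identifiability, sparsity, noisy observations

## I. Introduction

Many processes on networks start at a few nodes and spread along the edges. Graph signal processing models the result as $y=h(A)x$, where $A$ is a known *graph-shift operator* on $N$ nodes, $h$ is a polynomial with $L$ coefficients, and $x$ has $S$ non-zero entries. *Blind deconvolution* asks for $h$ and $x$ given $y$. In applications such as tracing an epidemic, the main object of interest is the set of sources. The process happens once, and there is no reason for the sources to be random.

Segarra, Mateos, Marques and Ribeiro [2] introduced this problem and analyzed the convex relaxation SparseLift [3]. Du [1] extended the analysis to noisy observations. Both guarantees replace the graph Fourier matrix by a matrix whose rows are resampled independently, so they do not apply to the output of a filter on the given graph. The failure bound in [1] is also below one only when $N$ is at least of order $L^2S^2$. For the true model, both papers give conditions under which lifting preserves the solution set, and both point out that this does not imply uniqueness.

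Other guarantees put randomness in the input or in the bases. Ye and Mateos [4] use the true graph, with many Bernoulli–Gaussian inputs and an inverse filter close to a known reference. Short-and-sparse deconvolution on the cycle [5] also assumes a random input. Li, Lee and Bresler [6] proved identifiability from $N>S+L$ samples for almost all pairs of bases, and Kech and Krahmer [7] made such counts tight. A graph fixes both bases, so these results do not apply. Identifiability for specific bases is listed as a further problem in [8], and large ambiguous families are known in the standard basis [9].

We show that randomness in the $L$ filter coefficients is enough. Call $x$ *spectrally rich* if its Krylov dimension $m$ is at least $S+L$.

1. For every shift, every spectrally rich input and almost every filter, one output determines the sources among all explanations with an invertible filter (Theorem 1). If $m=N$, invertibility is automatic and the condition is $S+L\le N$. This bound is sharp (Proposition 1).
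2. For symmetric shifts, a quantitative form of richness and well-conditioned filters, approximate localization tolerates adversarial noise at a level independent of $N$ and $S$ (Theorem 2). It needs a number of linear solves independent of $N$ and $S$ (Corollary 1).
3. For spectrally rich inputs and almost every filter, we give a necessary and sufficient condition for the whole pair $(h,x)$ to be unique among complex solutions. When it holds, the error is linear in the noise, with a constant that depends on the instance (Theorem 3).

Unlike [1], [2], we do not cover every fixed filter, which is impossible in the true model (Section V-C), and our decoders are not convex. The ambiguity caused by trading a polynomial root between filter and input is classical [9], [10]. The differentiation step in the proof of Theorem 3 adapts the classical trisecant lemma for curves [11].

Section II formulates the problems. Section III states the results, and Section IV proves them. Section V gives examples, and Section VI concludes.

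## II. Problem Formulation

### A. Notation

We write $\|x\|_0$ for the number of non-zero entries of $x$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_L$ is the $L$-th largest singular value. For a set $J$ of nodes, $P_J$ sets the entries indexed by $J$ to zero.

A property holds for a *generic* vector if it holds outside a proper algebraic subset. It then holds almost surely under every real or complex distribution with a density.

### B. The Graph Model

The shift $A\in\mathbb C^{N\times N}$ is arbitrary unless stated otherwise. Fix $L\ge2$ and put $k=L-1$. We identify $h\in\mathbb C^L$ with the polynomial $h(t)=\sum_{l=1}^L h_lt^{l-1}$. The input $x\ne0$ has support $\Omega$, and $S=|\Omega|$. The output is $y=h(A)x$.

The *Krylov dimension* of $x$ is
$$m=\dim\operatorname{span}\{x,Ax,A^2x,\dots\}.$$
If $A$ is diagonalizable, $m$ counts the distinct eigenvalues at which $x$ has a non-zero component.

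### C. Optimization Problem without Noise

An *explanation* of $y$ is a pair $(g,x')\in\mathbb C^L\times\mathbb C^N$ with $g(A)$ invertible and $g(A)x'=y$. The noiseless problem is
$$\text{find an explanation }(g,x')\quad\text{s.t.}\quad\|x'\|_0\le S.\tag{P.1}$$
For generic $h$ the matrix $h(A)$ is invertible, so $(h,x)$ is a solution. If also $m=N$, requiring invertibility of $g(A)$ excludes nothing. Indeed, the range of $g(A)$ contains all the vectors $A^iy$, and these span $\mathbb C^N$.

### D. Optimization Problem with Noise

Now we observe $\tilde y=y+e$, where $\|e\|_2\le\eta$ and $e$ may depend on $h$ and $x$. Put $\kappa(g)=\|g\|_2\|g(A)^{-1}\|$, with $\kappa(g)=\infty$ if $g(A)$ is singular. Given a bound $B$, the problem is
$$\text{find }(g,x')\quad\text{s.t.}\quad\|\tilde y-g(A)x'\|_2\le\eta,\quad\|x'\|_0\le S,\quad\kappa(g)\le B.\tag{P.2}$$
The true pair is a solution whenever $\kappa(h)\le B$.

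## III. Main Results

### A. Preliminary Definitions

For a rational function $r$ with no pole in the spectrum of $A$, let
$$T_J(r)=P_J\,r(A)x.$$
The explanation with filter $g$ is supported in $J$ exactly when $T_J(h/g)=0$. Moreover,
$$T_J(1)=0\iff\Omega\subseteq J,\qquad\dim\operatorname{span}\{T_J(t^i):i\ge0\}\ge m-|J|.\tag{1}$$

*Definition 1:* Let $M_K=[x,Ax,\dots,A^Kx]$. The *spread* of $x$ is
$$\delta_K(x)=\min_{|J|\le S}\sigma_L(P_JM_K).$$
If $S+L\le m$, the spread is positive for all $K\ge S+L-1$.

The next two definitions are needed only for uniqueness of the whole pair. Let $\Lambda$ be the complement of the spectrum, and put
$$\gamma(w)=T_\Omega\Big(\frac1{t-w}\Big)=P_\Omega(A-wI)^{-1}x,\qquad w\in\Lambda.$$

*Definition 2:* The input is *primitive* if it cannot be written as $x=q(A)u$ with $\deg q\le1$, $q(A)$ invertible, and both $u$ and $Au$ supported in $\Omega$. Equivalently, $T_\Omega(t)\ne0$ and $\gamma$ has no zero in $\Lambda$.

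For instance, every input is primitive if the block $A_{\Omega^c,\Omega}$ has full column rank.

*Definition 3:* An *exchange* of $x$ is a non-constant holomorphic map $\iota$ from a disc in $\Lambda$ to $\Lambda$, other than the identity, such that
$$\gamma(\iota(z))=\alpha(z)\gamma(z)$$
for a holomorphic function $\alpha$ without zeros. It is a *reflection* if $\iota$ is a Möbius involution and $\alpha\iota'=-1$.

For example, if $A$ is the adjacency matrix of a bipartite graph and $\Omega$ is one side, then $z\mapsto-z$ is a reflection.

### B. Theorems and Corollaries

**Theorem 1:** Let $A$ and $x\neq0$ be arbitrary. For generic $h$, every explanation $(g,x')$ of $h(A)x$ satisfies
$$\operatorname{supp}x'\supseteq\Omega\qquad\text{or}\qquad\|x'\|_0>m-L.$$
In particular, if $S+L\le m$, every solution of (P.1) has support exactly $\Omega$.

Thus $S$ need not be known: for a spectrally rich input, every sparsest explanation has the true support. With one more filter coefficient, localization can fail completely.

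**Proposition 1:** Let $A=U^{-1}\operatorname{diag}(\lambda_1,\dots,\lambda_N)U$ have distinct eigenvalues, and suppose that all $S\times S$ minors of $U$ are non-zero. If $S+L=N+1$, then for every set $J$ of $S$ nodes, every $y\in\mathbb C^N$ equals $g(A)x'$ for some $g\in\mathbb C^L$ and some $x'$ supported in $J$. If $U$ and the eigenvalues are real, this holds with real $g,x'$ for a non-empty open set of real $y$.

By Chebotarëv's theorem [14], the hypothesis holds for every directed cycle of prime length.

**Theorem 2:** Fix integers $K\ge L\ge2$, numbers $B,\delta,\varepsilon>0$, and a probability distribution $\nu$ on $\mathbb R^L$ with a density. There is $\eta_0>0$, depending only on these data, with the following property.

Let $A$ be a real symmetric matrix of any size with $\|A\|\le1$. Let $x$ be a unit vector of any sparsity with $\delta_K(x)\ge\delta$. With probability at least $1-\varepsilon$ over $h\sim\nu$, for all $\eta\le\eta_0$ and all noise vectors with $\|e\|_2\le\eta$, every solution of (P.2) satisfies
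$$\sum_{i\notin\operatorname{supp}x'}|x_i|^2\le\varepsilon.\tag{2}$$

If the sources have equal magnitudes, (2) says that at most $\varepsilon S$ of them are missed.

**Corollary 1:** In the setting of Theorem 2, there are $\eta_1>0$ and a finite set $\mathcal F\subset\mathbb R^L$, depending only on the same data, for which the following decoder works. For each $g\in\mathcal F$ with $\kappa(g)\le2B$, form $x'$ by keeping the $S$ entries of $g(A)^{-1}\tilde y$ of largest magnitude. Return the pair with the smallest residual. Outside an event of probability at most $\varepsilon$, the result satisfies (2) whenever $\eta\le\eta_1$, $\|h\|_2\le B$ and $\kappa(h)\le B$.

An example is the diffusion $h(t)=c\prod_{l=1}^{k}(1-a_lt)$ with independent uniform $c\in[1,2]$ and $a_l\in[0,1/2]$. Its law has a density, and it meets both bounds with $B=3^k$ for every $A$ in Theorem 2.

**Theorem 3:** Let $A$ be arbitrary and $S+L\le m$.

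(a) Suppose that $x$ is primitive, and that either $L=2$ or every exchange of $x$ is a reflection. Then for generic $h$, the pair $(h,x)$ is the only solution of (P.1) up to scale. Moreover, there is $C=C(A,x,h,B)$ such that, for every $\eta\ge0$, every solution of (P.2) satisfies
$$\|x'g^\top-xh^\top\|_F\le C\eta.$$

(b) In every other case, for generic $h$, (P.1) has a second, possibly complex, solution with $g\notin\mathbb Ch$.

(c) If $2S<m$, then $x$ has no exchange, so the criterion is primitivity alone.

**Corollary 2:** Let $\mathcal G$ be a connected undirected graph, and let $x\ne0$ be any input with $S+L\le N$. Let $A$ be symmetric, with generic weights on the edges of $\mathcal G$ and on the diagonal, and zeros elsewhere. Then $m=N$, so for generic $h$ the output determines $\Omega$. If $\mathcal G$ is 2-connected and $2S<N$, the conclusions of Theorem 3(a) also hold.

### C. Main Ingredients

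*1) Dimension of Analytic Sets:* We use the following standard facts [12].

**Proposition 2:** If a holomorphic map $X\to X'$ of locally analytic sets has fibers of dimension at most $d$, then $\dim X\le\dim X'+d$. A holomorphic image of $X$ in $\mathbb C^L$ lies in a countable union of complex submanifolds of dimension at most $\dim X$.

A complex submanifold of dimension less than $L$ lies locally in the zero set of a non-zero holomorphic function. It is therefore null in $\mathbb C^L$, and it meets $\mathbb R^L$ in a null set.

*2) Constructible Sets:* The algebraic counterparts can be found in [13].

**Proposition 3:** Projections of constructible sets are constructible. In an irreducible complex variety, every non-empty Euclidean open set is Zariski dense, and every Zariski dense constructible set contains a non-empty Zariski open set. Every non-empty fiber of a dominant morphism $X\to X'$ of irreducible varieties has dimension at least $\dim X-\dim X'$.

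## IV. Proof of the Main Results

### A. Technical Lemmas

The first lemma underlies both Theorem 1 and Theorem 2. It allows maps $T$ that arise only as limits of large graphs.

**Lemma 1:** Let $D\subset\mathbb C$ be compact with connected complement. Let $T$ be a linear map from the rational functions without poles in $D$ to a finite-dimensional space. Assume that $T(r_n)\to T(r)$ whenever $r_n\to r$ uniformly on a neighborhood of $D$, and that
$$T(1)\ne0,\qquad\dim\operatorname{span}\{T(t^i):i\ge0\}\ge L.$$
Let $\mathcal H$ be the set of $h\in\mathbb C^L$ such that $T(h/g)=0$ for some $g\in\mathbb C^L$ without zeros in $D$. Then $\mathcal H$ is null in $\mathbb C^L$, and $\mathcal H\cap\mathbb R^L$ is null in $\mathbb R^L$.

*Proof:* Put $\Gamma(w)=T(1/(t-w))$ for $w\notin D$. By continuity of $T$, the function $\Gamma$ is holomorphic, and for large $|w|$,
$$\Gamma(w)=-\sum_{i\ge0}T(t^i)\,w^{-i-1}.\tag{3}$$
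Hence its values span a space of dimension at least $L$. Since the complement of $D$ is connected, any subspace of dimension less than $L$ contains $\Gamma(w)$ only for a discrete set of $w$.

Up to scale, $g=g_w=\prod_{a=1}^d(t-w_a)$, where $0\le d\le k$ and roots may repeat. Since $T(1)\ne0$, we can order the roots so that, for some $0\le j\le d$,
$$T(1),\Gamma(w_1),\dots,\Gamma(w_j)\ \text{ is a basis of }\ \operatorname{span}\{T(1),\Gamma(w_1),\dots,\Gamma(w_d)\}.$$
Fix $d$ and $j$, and let $V$ be the locally analytic set of tuples $w$ with this property.

If $j<d$, the span has dimension $j+1\le k<L$. Once $w_1,\dots,w_j$ are given, the remaining roots therefore lie in a discrete set. Thus $\dim V\le j$, which also holds if $j=d$.

For $w\in V$, the linear map $h\mapsto T(h/g_w)$ sends $g_w$ to $T(1)$ and $g_w/(t-w_a)$ to $\Gamma(w_a)$. Its rank is at least $j+1$, so its kernel has dimension at most $k-j$. The map depends holomorphically on $w$. By Proposition 2, the locally analytic set
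$$\{(h,w)\in\mathbb C^L\times V:T(h/g_w)=0\}$$
has dimension at most $j+(k-j)=L-1$. The projections of these finitely many sets cover $\mathcal H$, and Proposition 2 completes the proof. ■

**Lemma 2:** Let $S+L\le m$, $0\le p\le j$ and $j+p\le L$. For generic $(w_1,\dots,w_j)$, the vectors $\gamma(w_1),\dots,\gamma(w_j)$ together with any $p$ of the derivatives $\gamma'(w_b)$ are linearly independent.

*Proof:* By (1) and the expansion (3) for $T_\Omega$, the values of $\gamma$ span a space $E$ of dimension at least $L$. If $F$ is a proper subspace of $E$, then $\gamma(w)\notin F$ for some $w$.

If $F$ has codimension at least two, compose $\gamma$ with two independent functionals on $E$ that vanish on $F$. This gives linearly independent rational functions $f_1,f_2$, so $f_1f_2'-f_1'f_2\not\equiv0$. Hence $\gamma(w)$ and $\gamma'(w)$ are independent modulo $F$ for some $w$.

Choosing the points one at a time gives one tuple with the required independence. A corresponding minor is then a non-zero rational function of the tuple. ■

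### B. Proof of Theorem 1 and Proposition 1

*Proof of Theorem 1:* Let $|J|\le m-L$ and $\Omega\not\subseteq J$. By (1), Lemma 1 applies to $T_J$, with $D$ the spectrum of $A$. So the filters $h$ whose output has an explanation supported in $J$ form a null set. This set is constructible, and by Proposition 3 it lies in a proper algebraic subset. There are only finitely many sets $J$. ■

*Proof of Proposition 1:* If $x'\ne0$ is supported in $J$, then $Ux'$ has at most $S-1$ zero entries. A non-zero $g$ vanishes at no more than $L-1$ eigenvalues. Since $S+L-2<N$, we have $g(A)x'\ne0$.

The matrices $x'g^\top$ form a projective variety of dimension $S+L-2=N-1$. For $y\ne0$, the condition $g(A)x'\in\mathbb Cy$ consists of $N-1$ linear equations in $x'g^\top$, so it has a non-zero solution. Rescaling gives $g(A)x'=y$. The case $y=0$ is trivial.

In the real case, take $g=\prod_{i=2}^L(t-\lambda_i)$, and take a real $x'\ne0$ supported in $J$ with $(Ux')_i=0$ for the $S-1$ indices $i>L$. The first $L$ entries of $Ux'$ are then non-zero. After scaling, $Ug(A)x'$ is the first standard basis vector.

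Varying $g$ changes the first $L$ entries of this vector arbitrarily and leaves the others fixed. Varying $x'$ changes the last $S-1$ entries arbitrarily. The differential is therefore onto, and the real image contains a neighborhood of a point that does not depend on $J$. Intersect these neighborhoods over $J$. ■

### C. Proof of Theorem 2

A union bound over supports would depend on $N$. We avoid it by showing that $L+1$ randomly chosen nodes detect any wrong support with constant probability.

*Proof:* Suppose the theorem fails. Then there are $\eta_n\to0$ and admissible pairs $(A_n,x_n)$ for which the set $\mathcal B_n$ of filters allowing a violation of (2) at level $\eta_n$ has $\nu(\mathcal B_n)>\varepsilon$. These sets are semialgebraic, hence measurable. We often omit the index $n$.

For $h\in\mathcal B_n$, scale a violating solution so that $\|g\|_2=1$, and let $J=\operatorname{supp}x'$. Since $\|g(A)x'-h(A)x\|_2\le2\eta_n$,
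$$\|P_J(h/g)(A)x\|_2\le2B\eta_n,\qquad\|P_Jx\|_2^2>\varepsilon,\qquad\sigma_L(P_JM_K)\ge\delta.\tag{4}$$

*Step 1: a common contour.* Pass to a subsequence along which the spectra converge in the Hausdorff metric to a compact set $\Sigma\subset[-1,1]$. For small $b>0$, let
$$D=\{z:\operatorname{dist}(\operatorname{Re}z,\Sigma)\le b,\ |\operatorname{Im}z|\le b\}.$$
This is a finite union of disjoint rectangles, so its complement is connected. For large $n$, the spectrum lies in $D$ at distance at least $b/2$ from $\partial D$, and every point of $D$ is within $2b$ of the spectrum.

Each $g$ in (4) satisfies $|g|\ge1/B$ on the spectrum, and $|g'|$ is bounded on $|z|\le2$ in terms of $L$. So for $b=b(L,B)$ small enough, all these filters belong to the compact set
$$\mathcal Q=\{g\in\mathbb C^L:\|g\|_2=1,\ |g|\ge1/(2B)\text{ on }D\}.$$
The constants below are positive and independent of $n$ and $h$.

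*Step 2: sampling nodes.* For each node $i$, define a linear functional on the Hilbert space $H$ of square-integrable functions on $\partial D$ by
$$\xi_i(r)=\frac1{2\pi\mathrm i}\oint_{\partial D}r(z)\,[(zI-A)^{-1}x]_i\,dz.$$
If $r$ is rational without poles in $D$, then $\xi_i(r)=[r(A)x]_i$. Put $W=\sum_i\|\xi_i\|^2$. The bound $\|(zI-A)^{-1}\|\le2/b$ on $\partial D$ gives $W\le C_1$. The identity $\sum_i|\xi_i(1)|^2=1$ gives $W\ge c_1$.

Draw nodes $i_0,\dots,i_L$ independently, each with probabilities $\|\xi_i\|^2/W$. Define $T:H\to\mathbb C^{L+1}$ by its components $T^a=\xi_{i_a}/\|\xi_{i_a}\|$. Let $R(T)$ be the $L\times(K+1)$ matrix with entries $T^a(t^l)$, for $1\le a\le L$ and $0\le l\le K$. Put
$$\Delta(T)=|T^0(1)|^2\det\big(R(T)R(T)^H\big).$$
The components of $T$ have norm one, so $0\le\Delta(T)\le C_2$.

Fix $h\in\mathcal B_n$, with $g$ and $J$ as in (4). Let $\mathcal E$ be the event that no sampled node lies in $J$. In the following expectation, the sampling weights cancel the normalizations:
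$$\mathbb E[\Delta(T)1_{\mathcal E}]=\frac{\|P_Jx\|_2^2}{W^{L+1}}\sum_{i_1,\dots,i_L\notin J}\det\big[(M_KM_K^H)_{i_ai_{a'}}\big]_{a,a'=1}^L.$$
The sum equals $L!$ times the $L$-th elementary symmetric function of the squared singular values of $P_JM_K$. By (4), the expectation is at least $\varepsilon\delta^{2L}/C_1^{L+1}$. Since $\Delta\le C_2$, there is $c>0$ such that
$$\mathbb P\big(\mathcal E,\ \Delta(T)\ge c\big)\ge2c.$$
Also by (4),
$$\mathbb E\big[\|T(h/g)\|_2^2\,1_{\mathcal E}\big]\le(L+1)(2B\eta_n)^2/c_1.$$
Markov's inequality now shows that, for large $n$ and every $h\in\mathcal B_n$,
$$\mathbb P\Big(\Delta(T)\ge c,\ \min_{g\in\mathcal Q}\|T(h/g)\|_2\le\sqrt{\eta_n}\Big)\ge c.$$

*Step 3: passing to the limit.* The law of $T$ does not depend on $h$. Integrating the last inequality over $\mathcal B_n$ gives a deterministic $T_n$ with $\Delta(T_n)\ge c$ for which
$$\mathcal H_n=\Big\{h\in\mathbb R^L:\min_{g\in\mathcal Q}\|T_n(h/g)\|_2\le\sqrt{\eta_n}\Big\}$$
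has $\nu(\mathcal H_n)\ge c\varepsilon$.

Pass to a subsequence along which $T_n$ converges weakly to a bounded map $T_\infty$. Then $\Delta(T_\infty)\ge c$. Hence $T_\infty(1)\ne0$, and the vectors $T_\infty(t^l)$ span at least $L$ dimensions. So $T_\infty$ satisfies the hypotheses of Lemma 1.

The filters that belong to infinitely many $\mathcal H_n$ have $\nu$-measure at least $c\varepsilon$. For each such $h$, a subsequence of the corresponding minimizers $g_n$ converges to some $g\in\mathcal Q$. Then $h/g_n\to h/g$ in the norm of $H$, so $T_\infty(h/g)=0$. Since $\nu$ has a density, this contradicts Lemma 1. ■

### D. Proof of Theorem 3

Write $T=T_\Omega$, so that $T(1)=0$. Let $Y$ be the constructible set of pairs $(h,g)\in\mathbb C^L\times\mathbb C^L$ such that $g$ is monic, $g(A)$ is invertible, $h\notin\mathbb Cg$ and $T(h/g)=0$. By Theorem 1 and Proposition 3, a generic $h$ has a second solution if the projection of $Y$ to $h$ is Zariski dense. Otherwise a generic $h$ has none.

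*Proof of uniqueness in (a):* Suppose that the projection is dense.

*Step 1: a moving family of roots.* Write $g=g_w=\prod_{a=1}^n(t-w_a)^{\mu_a}$ with distinct $w_a$. There are finitely many multiplicity patterns. For one of them, the set of pairs $(h,w)$ with $(h,g_w)\in Y$ has an irreducible component $Y_0$ whose projection to $h$ is dense. In particular, $\dim Y_0\ge k+1$.

Let $G$ be the closure of the projection of $Y_0$ to $w$, and let $j=\dim G\le n\le k$. Reorder the roots so that $w_1,\dots,w_j$ are algebraically independent on $G$. Choose a small polydisc $O$ with coordinates $w_1,\dots,w_j$, open in the smooth part of $G$. We may assume that $O$ lies in the projection of $Y_0$ and that the conclusions of Lemma 2 hold throughout $O$.

For $w\in O$, let $E_w$ be the range of the linear map $h\mapsto T(h/g_w)$. Its kernel contains a fiber of $Y_0$, which has dimension at least $k+1-j$. Hence $\dim E_w\le j$. Since $E_w$ contains every $\gamma(w_a)$, the vectors $\gamma(w_1),\dots,\gamma(w_j)$ form a basis of it.

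A holomorphic function $v(w)\in E_w$ can thus be written as $\sum_{b\le j}\alpha_b(w)\gamma(w_b)$ with holomorphic coefficients. Differentiating in $w_b$ gives
$$\partial_bv\equiv\alpha_b\gamma'(w_b)\pmod{E_w}.\tag{5}$$
As $j+1\le L$, Lemma 2 gives $\gamma'(w_b)\notin E_w$. In particular, a constant $v$ must be zero.

*Step 2: dependent roots come from exchanges.* If $\deg g_w<k$, then $E_w$ contains the constant vector $T(t)$, which is non-zero by primitivity. Hence $\deg g_w=k$.

Apply (5) to $v=\gamma(w_a)=\sum_b\alpha_{ab}\gamma(w_b)$:
$$(\partial_bw_a)\,\gamma'(w_a)\equiv\alpha_{ab}\gamma'(w_b)\pmod{E_w}.\tag{6}$$
By primitivity, $\gamma(w_a)\ne0$. So $j\ge1$, some $\alpha_{ab}$ is non-zero, and (6) gives $\gamma'(w_a)\notin E_w$. A multiple root would put $\gamma'(w_a)=T((t-w_a)^{-2})$ in $E_w$. Thus all roots are simple, and $n=k$.

If $j=k$, the kernel is $\mathbb Cg_w$, contrary to the definition of $Y$. Therefore $1\le j\le k-1$. For $L=2$ this is already a contradiction.

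For $L\ge3$ we have $j+2\le L$, so any two of $\gamma'(w_1),\dots,\gamma'(w_j)$ are independent modulo $E_w$. By (6), for each $a$ exactly one $\alpha_{ab}$ is non-zero. By continuity, its index $b$ is constant on $O$. Equation (6) also shows that $w_a$ is a non-constant function of this $w_b$ alone. For $a>j$, that function is an exchange.

*Step 3: reflections cause no generic ambiguity.* A reflection satisfies the identity of rational functions
$$\gamma(\iota(z))\,\iota'(z)=-\gamma(z).$$
The composition of two distinct reflections would be an exchange with $\alpha\iota'=+1$, which is excluded. So all the exchanges in Step 2 equal one involution $\iota$. The roots of $g_w$ split into single roots $w_b$ and pairs $\{w_b,\iota(w_b)\}$, with $b\le j$.

Let $(h,w)\in Y_0$ with $w\in O$, and write
$$r=\frac h{g_w}=c_0+\sum_{a=1}^k\frac{c_a}{t-w_a}.$$
The equation $T(r)=0$ forces $c_b=0$ at a single root, and $c_a=\iota'(w_b)c_b$ when $w_a=\iota(w_b)$. Hence $r\circ\iota$ and $r$ have the same poles and principal parts. Their difference is constant and vanishes at a fixed point of $\iota$, so $r\circ\iota=r$.

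The function $r$ is not constant. If $\deg h=k$, then $r(\infty)\ne0$, so $r$ has finite zeros $z$ and $\iota(z)$, possibly equal. Both are roots of $h$. Filters with such roots, together with those of degree less than $k$, lie in a proper algebraic subset. But the part of $Y_0$ above $O$ is Zariski dense in $Y_0$, so its projection is dense. This is a contradiction. ■

*Proof of the error bound in (a):* Scale each solution of (P.2) so that $\|g\|_2=1$. Then
$$\|x'\|_2\le B(\|y\|_2+2\eta).\tag{7}$$
As $\eta\to0$, every limit point of solutions solves (P.1). Hence $Z'=x'g^\top$ tends to $Z=xh^\top$, uniformly over solutions and noise vectors. In particular, $\operatorname{supp}x'=\Omega$ for small $\eta$.

Let $\mathcal M$ be the linear map with $\mathcal M(ug^\top)=g(A)u$. The rank-one matrices whose non-zero rows lie in $\Omega$ form a manifold. Its tangent vectors at $Z$ are $up_0^\top+xp^\top$, where $p_0=h$, $p\in\mathbb C^L$ and $u$ is supported in $\Omega$.

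If $\mathcal M$ annihilates such a vector, then $T(p/h)=0$. A generic $h$ has $k$ distinct roots, at which the values of $\gamma$ are independent by Lemma 2. Partial fractions give $p=ch$ for a scalar $c$. Then $u=-cx$, and the tangent vector is zero.

So $\mathcal M$ is injective on the tangent space. For some $\sigma>0$ and all small $\eta$,
$$\sigma\|Z'-Z\|_F\le\|\mathcal M(Z'-Z)\|_2\le2\eta.$$
For $\eta$ bounded away from zero, the bound follows from (7). ■

*Proof of (b):* Let $z_1$ be a root of a generic $h$. If $T(t)=0$, take $g=h/(t-z_1)$. If $\gamma(w)=0$, take $g=(t-w)h/(t-z_1)$. In both cases $T(h/g)=0$, which gives a second solution.

Now let $L\ge3$, and let $\iota$ be an exchange that is not a reflection. Shrink its disc so that $\iota(z)\ne z$, and put
$$g_z=(t-z)(t-\iota(z)),\qquad\ell_z=(t-z)-\alpha(z)(t-\iota(z)).$$
These polynomials are coprime, and
$$T(\ell_z/g_z)=\gamma(\iota(z))-\alpha(z)\gamma(z)=0.\tag{8}$$

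Consider the map $(z,c)\mapsto g_z+c\ell_z$ into the monic quadratics. Suppose its Jacobian vanishes identically. Then $\partial_zg_z$ and $\partial_z\ell_z$ are both multiples of $\ell_z$. The first condition is $\alpha\iota'=-1$. The two together give $g_z\in g_{z_0}+\mathbb C\ell_{z_0}$ for a fixed $z_0$.

Thus the degree-two rational function $g_{z_0}/\ell_{z_0}$ takes equal values at $z$ and $\iota(z)$. So $\iota$ is the Möbius involution that swaps its two sheets, and $\iota$ is a reflection, contrary to assumption.

The polynomials $g_z+c\ell_z$ with $c\ne0$ therefore cover a non-empty open set of monic quadratics. For any $q$ of degree $k-2$ with roots in $\Lambda$, put $h=(g_z+c\ell_z)q$ and $g=g_zq$. By (8), this gives a second solution on an open set of filters. Hence the projection of $Y$ is dense. ■

*Proof of (c):* Given an exchange, choose $z_1,\dots,z_S$ so that the $2S$ points $z_i,\iota(z_i)$ are distinct. The $S+1$ functions $1$ and $\ell_{z_i}/g_{z_i}$ are linearly independent. By (8), which holds for every exchange, they all lie in $\ker T$.

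The vectors supported in $\Omega$ form a space of dimension $S$, so a non-zero combination $r$ of these functions has $r(A)x=0$. The numerator of $r$ has degree at most $2S$. Hence $m\le2S$. ■

### E. Proof of the Corollaries

*Proof of Corollary 1:* Take $\eta_0$ from Theorem 2 with $2B$ in place of $B$. Let $\mathcal F$ be a finite $\tau$-net of the unit sphere, where $\sqrt L\,\tau\le1/(2B)$. We use the bound $\|p(A)\|\le\sqrt L\|p\|_2$ for $p\in\mathbb R^L$.

A net point $g$ within $\tau$ of $h/\|h\|_2$ has $\kappa(g)\le2B$. The vector $g(A)^{-1}\tilde y$ is within $2B(\eta+\sqrt L\,\tau B)$ of the $S$-sparse vector $\|h\|_2x$. Keeping the $S$ largest entries gives a best $S$-sparse approximation, so the residual is at most
$$2B\sqrt L\,(\eta+\sqrt L\,\tau B).$$
For small enough $\tau$ and $\eta_1\le\eta_0$, this is at most $\eta_0$. The returned pair thus solves (P.2) with parameters $\eta_0$ and $2B$, and Theorem 2 applies. ■

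*Proof of Corollary 2:* The condition $m=N$ is the non-vanishing of a polynomial in the weights, so one example suffices. Choose a spanning forest with exactly one source in each tree. Give its edges weight $\tau$, give the other edges weight zero, and choose distinct real diagonal entries $d_i$.

For small $\tau\ne0$, the spectrum is simple and each eigenvector is supported on one tree. Normalize the eigenvector with eigenvalue near $d_i$ to equal one at $i$. Its entry at the source of that tree is
$$(1+O(\tau))\prod_v\frac{\tau}{d_i-d_v}\ne0,$$
where $v\ne i$ runs over the path from $i$ to the source. Thus $m=N$.

For the second claim, Theorem 3(c) leaves only primitivity to check. Let $A_1=A_{\Omega,\Omega}$ and $A_2=A_{\Omega^c,\Omega}$. Generically $A_2x_\Omega\ne0$, which settles the case $S=1$.

If $S\ge2$, both sides of the cut have at least two nodes. By 2-connectivity and König's theorem, two disjoint edges cross it. So generically $\operatorname{rank}A_2\ge2$. Let $X$ be the variety of admissible pairs $(A_1,A_2)$ with this rank property.

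The triples $(A_1,A_2,v)$ such that $v\in A_1\ker A_2$ has no zero entry form a set of dimension at most $\dim X+S-2$. Invertible diagonal matrices $Q$ preserve this set through
$$(A_1,A_2,v)\mapsto(QA_1Q,\ A_2Q,\ Qv),$$
and they act transitively on the vectors without zero entries. The fiber over $v=x_\Omega$ therefore has dimension at most $\dim X-2$.

If $x$ is not primitive and $A_2x_\Omega\neq0$, then $(A_1-wI,A_2)$ lies in that fiber for some $w$. Such pairs $(A_1,A_2)$ form a set of dimension at most $\dim X-1$. ■

## V. Examples

### A. Classical Circular Deconvolution

Let $A$ be the cyclic shift. Suppose that the discrete Fourier transform of $x$ has no zero, that $S+L\le N$, and that $2S<N$. Split $\Omega$ into maximal runs of consecutive nodes, and read the entries on each run as the coefficients of a polynomial.

A vector $u$ supported in $\Omega$ has $Au$ supported in $\Omega$ exactly when it vanishes at the last node of every run. So $x=(A-wI)u$ for such a $u$ exactly when $w$ is a common root of the run polynomials. Such a $w$ is not an eigenvalue, because the transform of $x$ has no zero.

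By Theorem 3, *the pair is identifiable for almost every filter if and only if the run polynomials have no common root.* This is the no-common-zeros condition of multichannel identification [10]. Here it applies even when the filter is much longer than the gaps, so that the responses of the runs overlap.

For prime $N$, a non-constant $0/1$ input has no Fourier zero. The condition then says that the run lengths have greatest common divisor one.

### B. Inputs with Spread Bounded Below

Let $A$ be $1/d$ times the adjacency matrix of an undirected graph with degrees at most $d$, and let $x$ have entries in $\{0,\pm S^{-1/2}\}$. Suppose that $M_K$ keeps rank at least $L$ after any $2S$ rows are deleted. Then
$$\delta_K(x)\ge c(d,K,L)>0.$$
Indeed, outside any $J$ with $|J|\le S$, one can greedily select $\lceil S/L\rceil$ disjoint blocks of $L$ independent rows. After multiplication by $\sqrt S$, these blocks belong to a finite set determined by $d,K,L$, so a fixed fraction of them coincide. Stacking $n$ equal blocks multiplies their singular values by $\sqrt n$.

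The sources need not be separated or rare. Lift a graph and a spectrally rich input to an $n$-fold covering graph, and renormalize the input. Each row of $M_K$ is repeated $n$ times and divided by $\sqrt n$. After $nS$ deletions, all but at most $S$ of the original rows keep at least $n/(S+1)$ copies. The spread thus falls by at most a factor $\sqrt{S+1}$, for every $n$, while the density of sources is unchanged.

### C. Role of the Assumptions

*Some filters must be excluded.* On the directed cycle, the output of $h=1$ is also explained by $g=t$, with every source moved by one node.

*The excluded set must depend on the input.* On a directed cycle with $N\ge2L$, take a generic $h$ and let $x$ list the coefficients of $h(-t)$. Then $m=N$ and $S=L$. The output lists the coefficients of the even polynomial $h(t)h(-t)$. It is itself $L$-sparse and has a different support, so $g=1$ gives a wrong solution.

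*Exchanges other than reflections occur.* Let $\chi$ be monic of degree six and not even. Let $A_0$ be its companion matrix, arranged so that
$$(zI-A_0)^{-1}e_6=(1,z,\dots,z^5)^\top/\chi(z).$$
Let $Q$ fix the standard basis vectors $e_1,\dots,e_5$ and send $e_6$ to $x=e_2+e_4+e_6$. Put $A=QA_0Q^{-1}$. The non-zero coordinates of $\gamma(z)$ are $-(1,z^2,z^4)/\chi(z)$. So $x$ is primitive, but $z\mapsto-z$ is an exchange that is not a reflection. Here $m=2S=6$, and uniqueness fails for $L=3$. The strict inequality in Theorem 3(c) is therefore needed.

## VI. Conclusions

For almost every polynomial filter, one output locates any given input with $S+L\le m$ among all explanations with an invertible filter, on any graph. On undirected graphs, a lower bound on the spread and a bound on the conditioning of the filters make approximate localization robust at a noise level independent of $N$ and $S$. For spectrally rich inputs, there are exactly two obstructions to determining the amplitudes and a generic filter as well, and only one of them can occur when $2S<m$.

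The noise level in Theorem 2 comes from compactness, and we have no explicit bound for it. The constant in Theorem 3 depends on the instance. Explicit bounds for both, and a decoder near the threshold whose cost is polynomial in $L$, remain open.
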